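\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}

\begin{document}
\title{\bf A converse theorem for generalized entropy calibration with population totals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized entropy calibration (GEC) removes the selection bias of a voluntary sample using population totals alone, provided that the inverse propensity score is a specified monotone function of a linear index. We ask whether any other propensity score model can be handled with the same information. Suppose that the $p$ totals are the main effects of three or more variables, each categorical or recorded on a finite equally spaced grid. Take any continuous $p$-parameter model whose members are determined by their values at any $p$ linearly independent covariate vectors. We prove that if some estimator is design consistent under the model for all populations, including those with very small cells, then the model is locally a GEC model, with an entropy that may depend on the covariates. No differentiability, convexity or index structure is assumed. If the model can also reproduce all feasible totals, then the representation is global and the entropy is essentially unique. For categorical variables, invariance under relabeling then forces one entropy common to all units. The converse fails for $2\times J$ tables. For covariates ranging over a Euclidean space, we prove a version for nondegenerate models of any dimension that are connected by crossings; the only exceptions are models that use at most two totals.
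\end{abstract}

\section{Introduction}

People who volunteer for a survey differ from those who do not, and their chances of taking part are unknown. Often the only outside information available to correct for this is a list of published population totals. It is therefore important to know which selection mechanisms can be corrected with such a list.

Weighting methods for this problem have been built in two ways. One starts from a propensity score (PS) model and chooses its parameters so that the inverse probability weights reproduce the totals (Kott, 2006; Kim and Haziza, 2014). Any model with as many parameters as totals can be inserted into this equation, and the uniqueness of the solution is usually assumed.

The other starts from a convex function of the weights and minimizes it under the calibration constraint (Deville and S\"arndal, 1992; Hainmueller, 2012; Chan et al., 2016). By duality, the convex function carries an implicit PS model, and the estimator is doubly robust (Zhao and Percival, 2017; Tan, 2020; Wang and Zubizarreta, 2020). Kwon et al. (2024) turned this duality into a dictionary between entropies and link functions, and proposed generalized entropy calibration (GEC) as a unified tool for voluntary surveys. See Leedy and Kim (2026) and Sheng et al. (2026) for later developments. These results start from a convex objective or a linear index. They do not say whether GEC is one convenient class of methods among many, or whether it exhausts what the totals allow.

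In this paper we prove a converse. We consider calibration on the main effects of at least three discrete variables, and continuous PS models that have one parameter per total and are identified from unit-level data whenever the covariates are not collinear. If any estimator based on the totals is consistent under such a model for all populations, then the model is locally the dual of an entropy, which may depend on the covariates (Theorem~\ref{t1}). If the model can match all feasible totals, a single entropy describes the whole model (Theorem~\ref{t2}), and every consistent estimator has the same limit as the GEC estimator, even under ignorable mechanisms outside the model (Theorem~\ref{t3}). The linear index and the convex optimization problem are thus consequences of consistency. For unrestricted continuous covariates we remove the parameter count, under two nondegeneracy conditions and apart from models that use only two totals (Theorem~\ref{t4}).

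The closest earlier result that we know is due to Csisz\'ar (1991). He derived separable objective functions from regularity and locality axioms, imposed on a rule that must handle every system of linear constraints. Balinski and Demange (1989) gave axioms for raking in two-way tables. Here the calibration variables are fixed and there is no locality axiom. Our identification condition resembles the sign conditions of M\"uller et al. (2016) for log-linear families. The proof of Theorem~\ref{t1} uses the additive representation theorems of Debreu (1960) and Gorman (1968). Its Step~2 is an ordered analogue of a lemma of Ingleton and Main (1975). Related questions for smooth families belong to web geometry (Pereira and Perrone, 2010). The last step in the proof of Theorem~\ref{t4} follows the rescaling argument of Gilboa and Schmeidler (2003), whose diversity axiom we do not assume.

Section 2 gives the setup and an identification criterion. Section 3 contains the converse theorems for discrete covariates, and Section 4 treats continuous covariates. Section 5 gives examples that mark the limits of the results, and Section 6 concludes. The main proofs are in the Appendix.

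\section{Basic setup}

A finite population consists of $N$ pairs $(x_i,y_i)$, with $y_i\in[0,1]$ and $x_i\in\cX\subset\R^p$. The set $\cX$ spans $\R^p$, and the first coordinate of $x$ is 1. Units enter the sample $S$ independently, unit $i$ with probability $1/w(x_i)$, where $w:\cX\to(1,\infty)$ is unknown. The analyst sees the unlabeled values $\{(x_i,y_i):i\in S\}$ and the totals $T=\sum_{i=1}^Nx_i$. An \emph{estimator} of $Y=\sum_{i=1}^Ny_i$ is any function of these data.

Until Section 4, we take $x=(1,z_1^\top,\dots,z_K^\top)^\top$, where each $z_k$ is one of the following:
\begin{enumerate}
\item the dummy coding of a categorical variable with at least two levels, the baseline level being coded as zero;
\item a numerical variable on a finite equally spaced grid, rescaled to $\{0,1,\dots,m_k\}$ with $m_k\ge1$.
\end{enumerate}
The set $\cX$ consists of all combinations, which we call cells. A cross-classification, such as sex by region, may be counted as one categorical variable.

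A \emph{model} is an arbitrary set $\cW$ of functions $w$. An estimator $\widehat Y$ is \emph{consistent under} $\cW$ if $\widehat Y-Y=o_p(N)$ for every $w\in\cW$ and every sequence of populations with $N\to\infty$. This is the PS half of double robustness. Sequences in which some cells have a vanishing share are allowed, and our proofs use them.

For a finitely supported function $\mu\ge0$ on $\cX$, to be thought of as the sample counts, write
\[
T_\mu(w)=\sum_x\mu(x)w(x)\,x .
\]
We write $T_1$ when $\mu\equiv1$. The calibration equation is $T_\mu(w)=T$. Consider the condition
\begin{description}
\item[(C1)] For all $\mu$ and all $w,w'\in\cW$, if $T_\mu(w)=T_\mu(w')$, then $w=w'$ wherever $\mu>0$.
\end{description}
To see its role, take a $2\times2$ table with cell sizes $(400,400,400,400)$ and $w\equiv4$, and another with cell sizes $(300,500,500,300)$ and $w'=(3,5,5,3)$. The margins agree, and both yield about 100 volunteers per cell. No method can correct for both mechanisms.

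\begin{proposition}\label{p1}
An estimator consistent under $\cW$ exists if and only if (C1) holds. In that case there is one with $E(\widehat Y-Y)^2\le CN\max_xw(x)$ for all populations and all $w\in\cW$, where $C$ depends only on $\cX$.
\end{proposition}

An \emph{entropy} assigns to each $x$ a strictly convex, continuously differentiable function $G(x,\cdot)$ on an open interval $J_x$. Let $g(x,\cdot)$ be its derivative. The GEC estimator is $\widehat Y_{\rm GEC}=\sum_{i\in S}\hat\omega_iy_i$, where the weights solve
\begin{equation}\label{gec}
\min\sum_{i\in S}G(x_i,\omega_i)\quad\text{subject to}\quad\sum_{i\in S}\omega_ix_i=T .
\end{equation}
The dependence of $G$ on $x$ allows for base weights, as in Deville and S\"arndal (1992). Kwon et al. (2024) use a common $G(\omega)$. The \emph{entropy model} of $G$ is
\[
\cE(G)=\bigl\{w:\ \text{for some }\lambda,\ \ w(x)\in J_x\text{ and }g\{x,w(x)\}=x^\top\lambda\text{ for all }x\bigr\}.
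\]
By convexity, a member of $\cE(G)$ that satisfies the calibration equation gives the unique solution of \eqref{gec}. For two members,
\begin{equation}\label{mono}
(\lambda-\lambda')^\top\{T_\mu(w)-T_\mu(w')\}
=\sum_x\mu(x)\bigl[g\{x,w(x)\}-g\{x,w'(x)\}\bigr]\{w(x)-w'(x)\}.
\end{equation}
A term on the right is positive unless $\mu(x)=0$ or $w(x)=w'(x)$. Hence every entropy model satisfies (C1). It also satisfies
\begin{description}
\item[(C2)] Two members of $\cW$ that agree at $p$ linearly independent points of $\cX$ are equal.
\end{description}
Condition (C2) says that unit-level data identify the model when the covariates are not collinear. It does not by itself impose an index structure. For example, $w_\theta(x)=1+\exp\{x^\top\theta+\epsilon h(x,\theta)\}$ satisfies (C2) for any $h$ that is Lipschitz in $\theta$, once $\epsilon$ is small.

\section{Characterization of generalized entropy calibration}

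Throughout this section we assume that
\begin{equation}\label{design}
K\ge3,\ \text{ or }\ K=2\text{ and both variables are categorical with at least three levels.}
\end{equation}
Conditions (C1) and (C2) make sense for any set of real functions, and we need $w>1$ only when we speak of sampling.

\begin{theorem}\label{t1}
Assume \eqref{design}. Let $\cW=\{w_\theta:\theta\in\Theta\}$ satisfy (C1), where $\Theta\subset\R^d$ is open and nonempty and $\theta\mapsto w_\theta$ is continuous and one-to-one. Then $d\le p$. If $d=p$ and (C2) holds, then for each $\theta_0\in\Theta$ there are a neighborhood $\Theta_0$, a homeomorphism $\lambda$ of $\Theta_0$ onto an open subset of $\R^p$, and an entropy $G$, such that
\[
g\{x,w_\theta(x)\}=x^\top\lambda(\theta)\qquad\text{for all }x\in\cX,\ \theta\in\Theta_0 .
\]
\end{theorem}

Combined with Proposition~\ref{p1}, the theorem applies to all estimators. If a continuous $p$-parameter model satisfies (C2) and is not locally an entropy model, then no estimator based on the totals is consistent under it. In particular, none is doubly robust.

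To obtain one entropy for the whole model, we ask that the calibration equation have a solution whenever the constraint is feasible. Let $I=(a,b)$, with $0\le a<b\le\infty$, be the permitted range of the weights.
\begin{description}
\item[(C3)] $\cW\subset I^{\cX}$, and for every $\mu:\cX\to(0,\infty)$ and every $v\in I^{\cX}$ there is a $w\in\cW$ with $T_\mu(w)=T_\mu(v)$.
\end{description}

\begin{theorem}\label{t2}
Assume \eqref{design}. Every set $\cW$ satisfying (C1)--(C3) equals $\cE(G)$ for an entropy $G$ with $J_x=\{w(x):w\in\cW\}$. Its calibrated weights are therefore the GEC weights \eqref{gec}. On these intervals, $g$ is unique up to the changes $g(x,\omega)\mapsto c\,g(x,\omega)+x^\top\lambda_0$ with $c>0$.
\end{theorem}

Theorem~\ref{t2} assumes neither a parametrization nor continuity. If the model does not depend on how the categories are labeled, the entropy is common to all units.

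\begin{corollary}\label{c1}
Assume \eqref{design}, with all variables categorical. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cW$ satisfies (C1)--(C3) and is invariant under permutations of the levels of each variable.
\item[(b)] $\cW=\cE(G)$ for an entropy $G(\omega)$ on $I$ that is free of $x$, with $g(a+)=-\infty$, and with $g(b-)=\infty$ if $b<\infty$.
\end{enumerate}
\end{corollary}

For $I=(1,\infty)$, part (b) includes the logistic, probit and complementary log-log models. For $I=(0,\infty)$, it includes raking, empirical likelihood and Hellinger weights.

The model also determines the estimator, up to $o_p(N)$.

\begin{theorem}\label{t3}
Under the conditions of Theorem~\ref{t2} with $a\ge1$, let $\widehat Y$ be any estimator that is consistent under $\cW$. Let the population consist of $m$ copies of a fixed population in which every cell occurs. Let the true inverse propensity score be any $v\in I^{\cX}$, whether or not $v\in\cW$. Then, as $m\to\infty$, the GEC weights for the entropy of Theorem~\ref{t2} exist with probability tending to one, and
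\[
\widehat Y=\widehat Y_{\rm GEC}+o_p(N).
\]
\end{theorem}

If the cell means of $y$ are linear in $x$, calibration makes $\widehat Y_{\rm GEC}$ consistent for every $v$. In the setting of Theorem~\ref{t3}, consistency under the PS model therefore implies consistency under the linear outcome regression model.

\begin{remark}
A model satisfying (C3) cannot be enlarged. If $v\in I^{\cX}$ is not in $\cW$, then $\cW\cup\{v\}$ violates (C1). Hence no estimator based on $T$ is consistent under both the logistic model in $x$ and even one non-logistic propensity score. A multiply robust extension of that model needs more information, such as further totals or the unit-level covariates that enter the debiasing constraint of Kwon et al. (2024).
\end{remark}

\section{Continuous covariates}

Now let $\cX=\{1\}\times\R^{p-1}$, and let $\cW$ be any set of continuous functions on $\cX$. Condition (C1) remains necessary for consistency, even if consistency is required only along populations whose covariates stay in a finite set. This is shown in the proof of Proposition~\ref{p1}.

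Two functions \emph{cross} if their difference takes both signs. We replace the parameter count, (C2) and (C3) by two nondegeneracy conditions.
\begin{description}
\item[(D1)] Distinct members do not agree on a nonempty open set. If they agree on a hyperplane of $\cX$, their difference takes both signs near each point of it.
\item[(D2)] Any two members are joined by a finite chain in $\cW$ in which consecutive members cross.
\end{description}
If (D2) fails, the next theorem can be applied to each class of members that are so joined.

\begin{theorem}\label{t4}
Let $\cW$ be a set of continuous functions on $\{1\}\times\R^{p-1}$ satisfying (C1), (D1) and (D2). Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There are vectors $\lambda_w\in\R^p$ and nondecreasing functions $F(x,\cdot)$ on $\{x^\top\lambda_w:w\in\cW\}$ such that $w(x)=F(x,x^\top\lambda_w)$ for all $w\in\cW$ and all $x$.
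\item[(b)] There is a subspace $L\subset\R^p$ of dimension at most two such that, for any $w,w'\in\cW$, some nonzero $\ell\in L$ satisfies $\{w(x)-w'(x)\}\,x^\top\ell\ge0$ for all $x$.
\end{enumerate}
\end{theorem}

In case (a), extend $F(x,\cdot)$ monotonically to an interval and let $G(x,\cdot)$ be the convex conjugate of its integral. By Fenchel's inequality, every calibrated member of $\cW$ solves \eqref{gec}, although $G$ need not be strictly convex or differentiable. In case (b), the totals $\ell^\top T$ with $\ell\in L$ already determine the weights on the sample, and the others are not needed.

\section{Examples}

\subsection*{Two-way tables with a binary variable}

For $K\ge2$ categorical variables, the only case excluded by \eqref{design} is a $2\times J$ table. Theorems~\ref{t1} and~\ref{t2} fail there. Consider the model with $p=J+1$ real parameters
\[
w(1,j)=1+\exp(\theta_j),\qquad w(2,j)=1+\exp\{\theta_j+\varphi_j(\beta)\},
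\]
where $\varphi_1(\beta)=\beta+\beta^3$ and $\varphi_j(\beta)=\beta$ for $j\ge2$. Here and below, $\Delta$ denotes the difference between the values of a quantity at two members of a model.

For (C1), suppose that the margins agree and $\Delta\beta\ge0$. If $\mu(2,j)\Delta w(2,j)<0$, then $\Delta\theta_j<0$, and the total of column $j$ would decrease. So these products are nonnegative, and the row total forces them to vanish. The column totals then give the same for the first row.

Condition (C2) holds because a spanning set meets every column and contains both cells of some column.

For (C3) with $I=(1,\infty)$, fix $\beta$ and match each column total by the choice of $\theta_j$. Then $w(2,j)$ is continuous and increasing in $\beta$, and equals $v(2,j)$ at some $\beta_j$. The row total is therefore matched at some $\beta$ between $\min_j\beta_j$ and $\max_j\beta_j$.

If the model were locally an entropy model, the difference of $g\{x,w(x)\}$ between the two rows would be the same in columns 1 and 2. It would then be an increasing function of $\beta$ alone. By Lemma~\ref{dg}(ii) in the Appendix, it would be an increasing affine function of both $\varphi_1(\beta)$ and $\varphi_2(\beta)$, which is impossible.

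\subsection*{Models that use two totals}

Case (b) of Theorem~\ref{t4} cannot be omitted. Ringel (1956) found a simple arrangement of nine pseudolines that cannot be realized by straight lines. It can be drawn as the graphs of nine continuous functions from $\R$ to $(1,\infty)$, any two of which meet once and cross there (Goodman, 1980). With $p=2$, these satisfy (C1), (D1) and (D2). A representation as in case (a) would give nine straight lines with the same crossing pattern.

\section{Concluding Remark}

For the main-effects designs in \eqref{design}, and among models satisfying (C2) and (C3), a PS model admits a consistent estimator based on totals exactly when it is an entropy model. Within this class, choosing a doubly robust weighting method amounts to choosing an entropy. The totals cannot make that choice, because every such model reproduces all feasible totals.

The results have limits. They concern consistency over all populations, so a model outside the entropy class may still work for a particular population. Condition (C2) excludes trimmed weights. We have not treated overlapping interaction margins or structural zeros. It would also be useful to bound the distance of a model from the entropy class in terms of its worst-case bias.

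\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

We use two standard facts. By invariance of domain, a continuous one-to-one map from a nonempty open subset of $\R^d$ into $\R^p$ requires $d\le p$, and for $d=p$ it is a homeomorphism onto an open set. By Gordan's theorem, for finitely many vectors, either a nontrivial nonnegative combination vanishes or some linear functional is positive on all of them.

We also use the following published result. For part (i) in the language of functional equations, see Maksa (2005).

\begin{lemma}[Debreu, 1960; Gorman, 1968]\label{dg}
(i) Let $f(s,t,u)$ be continuous on a product of three open intervals, strictly decreasing in $s$, and strictly increasing in $t$ and $u$. Suppose that the sign of $f(s,t,u)-f(s',t',u)$ is free of $u$, and the sign of $f(s,t,u)-f(s',t,u')$ is free of $t$. Then $f=\varphi\{\beta(t)+\gamma(u)-\alpha(s)\}$ for continuous, strictly increasing $\alpha,\beta,\gamma,\varphi$.

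(ii) Suppose that $\beta(t)-\alpha(s)$ and $\tilde\beta(t)-\tilde\alpha(s)$ have continuous, strictly increasing components and induce the same ordering on a product of two open intervals. Then $\tilde\alpha-c\alpha$ and $\tilde\beta-c\beta$ are constant for one $c>0$.
\end{lemma}

The next lemma constructs pairs of populations that the data cannot separate.

\begin{lemma}\label{twin}
Let $A$ be a finite set of types $(x,y)$, where each $x$ has rational coordinates. Let $\mu>0$ on $A$, and let $w,w'>1$ satisfy $\sum_A\mu(x,y)\{w(x)-w'(x)\}x=0$. Let the population $U_m$ contain $m\mu(x,y)w(x)+O(1)$ units of each type in $A$, and a fixed finite set of units of other types. Then there are populations $U_m'$ with $m\mu(x,y)w'(x)+O(1)$ units of each type in $A$, the same other units and the same totals, such that the laws of the data under $(U_m,w)$ and $(U'_m,w')$ are mutually contiguous.
\end{lemma}

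\begin{proof}
The subspace $\{r\in\R^A:\sum_Ar(x,y)x=0\}$ is rational, so its integer points form a lattice that spans it. Choose a lattice point within $O(1)$ of $m\mu(w'-w)$ and add it to the counts of $U_m$. For large $m$ this defines $U_m'$, with the same totals.

The data reduce to independent binomial counts, one for each type. For a type in $A$, under both laws, the mean is $m\mu+O(1)$ and the variance has exact order $m$. By the local limit theorem, the likelihood ratio stays bounded above and below as $m\to\infty$ on the event that these counts are within $M\sqrt m$ of $m\mu$. The other types contribute a bounded factor. Under both laws the event has probability at least $1-O(M^{-2})$. Since $M$ is arbitrary, contiguity follows.
\end{proof}

\subsection*{Proof of Proposition \ref{p1}}

Suppose that (C1) fails for $\mu,w,w'$. On the support of $\mu$, put $y=1$ where $\Delta w=w-w'>0$ and $y=0$ elsewhere. Apply Lemma~\ref{twin}. We may add one unit to each remaining cell, so that no cell is empty. Because of the intercept, $\sum\mu\Delta w=0$, and so $\sum\mu(\Delta w)_+>0$. The two values of $Y$ differ by $m\sum\mu(\Delta w)_++O(1)$, which has order $N$. By contiguity, no estimator is consistent for both.

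This argument also covers Section 4. There, a failure of (C1) means that the convex hulls of the open sets $\{w>w'\}$ and $\{w<w'\}$ meet. Each hull is the hull of the rational points of the set. Hence (C1) also fails for a $\mu$ supported on rational points, and Lemma~\ref{twin} applies.

Now let $\cX$ be finite and suppose that (C1) holds. For $w,w'\in\cW$, no nontrivial nonnegative combination of the vectors $\sgn\{\Delta w(x)\}\,x$ with $\Delta w(x)\ne0$ vanishes. Gordan's theorem gives an $\ell$ with $\Delta w(x)\,x^\top\ell\ge|\Delta w(x)|$ for all $x$. There are finitely many sign patterns, so
\begin{equation}\label{lip}
\sum_x\mu(x)|w(x)-w'(x)|\le\kappa\,\|T_\mu(w)-T_\mu(w')\|\qquad\text{for all }\mu,
\end{equation}
where $\kappa$ depends only on $\cX$. Let $\mu$ be the sample counts, and choose $\hat w\in\cW$ to minimize $\|T_\mu(\hat w)-T\|$ to within 1. For the true $w$,
\[
\Bigl|\sum_{i\in S}\hat w(x_i)y_i-Y\Bigr|\le\Bigl|\sum_{i\in S}w(x_i)y_i-Y\Bigr|+\kappa\{2\|T_\mu(w)-T\|+1\}.
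\]
Both random terms on the right are Horvitz--Thompson errors, with second moments at most a constant times $N\max w$. \qed

\subsection*{Proof of Theorem \ref{t1}}

By (C1), the map $\theta\mapsto T_1(w_\theta)$ is continuous and one-to-one, so $d\le p$. Let $d=p$. By (C2) and invariance of domain, for each basis $B\subset\cX$ of $\R^p$, the map $\theta\mapsto(w_\theta(x))_{x\in B}$ is a homeomorphism onto an open set. Thus the values on any basis serve as coordinates on $\cW$.

\medskip\noindent\emph{Step 1: a sign rule.} A \emph{circuit} is a minimal linearly dependent set $D\subset\cX$. It carries a relation $\sum_{x\in D}c_xx=0$ with all $c_x\ne0$. We claim that, for any two members,
\begin{equation}\label{rule}
\text{the numbers }c_x\Delta w(x),\ x\in D,\text{ are all zero or include both signs.}
\end{equation}
Otherwise we may assume that all are nonnegative and that the one at $x_0$ is positive. Extend $D\setminus\{x_0\}$ to a basis. In these coordinates, perturb one of the two members slightly so that all the numbers become positive. Put $\mu(x)=c_x/\Delta w(x)>0$ on $D$ and $\mu=0$ elsewhere. Then $\Delta T_\mu=\sum c_xx=0$, contrary to (C1).

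In particular, if $\Delta w=0$ on a subset of $\cX$, then $\Delta w=0$ at every point of $\cX$ in its span.

\medskip\noindent\emph{Step 2: separability.} Let $e_0,\dots,e_{p-1}$ be the coordinate vectors, with $e_0$ for the intercept. Use the coordinates
\[
t_0=w(e_0),\qquad t_i=w(e_0+e_i)\quad(1\le i<p),
\]
and restrict them to an open box $Q$ around the coordinates of $w_{\theta_0}$. Write $i\sim j$ if $e_i$ and $e_j$ belong to different variables. By \eqref{design}, the graph defined by $\sim$ on $\{1,\dots,p-1\}$ is connected, and every vertex has at least two neighbors.

For $i\sim j$, the parallelogram $\{e_0,\ e_0+e_i,\ e_0+e_j,\ e_0+e_i+e_j\}$ is a circuit. By \eqref{rule},
\[
w(e_0+e_i+e_j)=f_{ij}(t_0,t_i,t_j),
\]
where $f_{ij}$ is continuous, strictly decreasing in $t_0$, and strictly increasing in $t_i$ and $t_j$.

Let $j$ and $k$ be distinct neighbors of $i$. The parallelogram
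\[
\{e_0+e_j,\quad e_0+e_i+e_j,\quad e_0+e_k,\quad e_0+e_i+e_k\}
\]
is also a circuit. Apply \eqref{rule} to two members that differ only in the coordinates $(t_0,t_i)$. This gives
\[
\sgn\{f_{ij}(t_0,t_i,t_j)-f_{ij}(t_0',t_i',t_j)\}=\sgn\{f_{ik}(t_0,t_i,t_k)-f_{ik}(t_0',t_i',t_k)\}.
\]
The left side is free of $t_k$, and the right side is free of $t_j$. Hence $f_{ij}(\cdot,\cdot,t_j)$ induces an ordering $\succeq_i$ of the pairs $(t_0,t_i)$ that depends on neither $t_j$ nor the neighbor $j$.

\medskip\noindent\emph{Step 3: construction of the index.} By Step 2, applied to $i$ and to $j$, Lemma~\ref{dg}(i) applies to each $f_{ij}$. It gives additive representations of $\succeq_i$ and $\succeq_j$ that share their $t_0$-component. By Lemma~\ref{dg}(ii) and the connectedness of the graph, there are continuous, strictly increasing functions $g_0,\dots,g_{p-1}$ such that $g_i(t_i)-g_0(t_0)$ represents $\succeq_i$ for every $i$. By Lemma~\ref{dg}(ii) again, $f_{ij}$ is a strictly increasing function of $g_i(t_i)+g_j(t_j)-g_0(t_0)$.

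Define $\lambda$ by
\[
e_0^\top\lambda=g_0(t_0),\qquad e_i^\top\lambda=g_i(t_i)-g_0(t_0).
\]
This is a homeomorphism of $Q$ onto an open convex set $\Lambda$. Call $x$ \emph{indexed} if $w(x)$ is a strictly increasing function of $x^\top\lambda$ on $\Lambda$. We have shown that $e_0$, the points $e_0+e_i$, and the points $e_0+e_i+e_j$ with $i\sim j$ are indexed. When $K=2$, these are all the cells.

\medskip\noindent\emph{Step 4: the remaining cells.} Suppose that $A_1,\dots,A_r$ are sets of indexed points other than $x$, and that their spans intersect exactly in $\R x$. We claim that $x$ is indexed.

By Step 1, $w(x)$ is unchanged when $\lambda$ moves in a direction orthogonal to one of the $A_h$. These directions span $x^\perp$. Hence $w(x)$ is locally constant on each slice $\{\lambda\in\Lambda:x^\top\lambda=\text{const}\}$. The slices are convex, so $w(x)$ is a function of $x^\top\lambda$. Next write $x=\sum_uc_uu$, with nonzero coefficients, over a linearly independent subset of $A_1$. Move $\lambda$ in a direction that increases every $c_uu^\top\lambda$. Then $x^\top\lambda$ increases, and so does $w(x)$ by \eqref{rule}. This proves the claim.

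First consider the cells in which all numerical variables are 0 or 1, and use induction on the number of nonzero variables. If $x$ has at least three, choose corresponding coordinate vectors $e_i,e_j,e_k$. The indexed points $x-e_i$, $x-e_j$, $x-e_i-e_j$ span $\spn(x,e_i,e_j)$, and similarly for the other two pairs. The three spans intersect in $\R x$, so $x$ is indexed.

Now enlarge the range of a numerical variable, with coordinate vector $e$, by one step, and let $x$ be a new cell. Let $u$ and $u'$ be nonzero changes of two other variables within their current ranges. The sets
\[
\{x-e,\ x-2e\}\qquad\text{and}\qquad\{x-e+u,\ \ x-e+u',\ \ x-2e+u+u'\}
\]
consist of indexed points. Their spans are $\spn(x,e)$ and $\spn(x,u-e,u'-e)$. These intersect in $\R x$, because $x,e,u,u'$ are linearly independent. Repeating this step reaches every cell.

Thus $w(x)=F(x,x^\top\lambda)$ for all $x$, where $F(x,\cdot)$ is continuous and strictly increasing on an open interval. Let $g(x,\cdot)$ be its inverse and $G(x,\cdot)$ an antiderivative of $g(x,\cdot)$. \qed

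\subsection*{Proof of Theorem \ref{t2}}

For $\mu>0$, conditions (C1) and (C3) make $T_\mu$ a bijection from $\cW$ onto the open convex set $T_\mu(I^{\cX})$. By \eqref{lip} it is a homeomorphism. So $\cW$ is a continuous $p$-parameter family and is simply connected.

\medskip\noindent\emph{Step 1: joining the local indices.} A \emph{chart} is a continuous map $\lambda$ from an open subset of $\cW$ to $\R^p$ such that
\begin{equation}\label{chart}
\sgn\Delta w(x)=\sgn(x^\top\Delta\lambda)
\end{equation}
for all $x$ and all pairs of members in its domain. A chart is one-to-one, and hence is an open map. By Theorem~\ref{t1}, charts cover $\cW$.

On a small coordinate box, any chart has $e_0^\top\lambda=g_0(t_0)$ and $(e_0+e_i)^\top\lambda=g_i(t_i)$ for some continuous, strictly increasing functions. Apply \eqref{chart} at $e_0+e_i+e_j$, with $j\sim i$ and $t_j$ fixed. It shows that $g_i-g_0$ represents $\succeq_i$. By Lemma~\ref{dg}(ii), two charts are locally related by
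\begin{equation}\label{aff}
\tilde\lambda=c\lambda+\lambda_0,\qquad c>0.
\end{equation}
The factor is the same for all $i$ because $g_0$ is shared. Since $\lambda$ is open, the pair $(c,\lambda_0)$ is unique and locally constant. A chart can therefore be continued uniquely along any path. As $\cW$ is simply connected, the monodromy principle gives a map $\lambda:\cW\to\R^p$ that is a chart near each point.

\medskip\noindent\emph{Step 2: the index is global.} Fix two members and $\mu>0$. Join their totals by a segment and pull it back to $\cW$. Divide the path into finitely many pieces, each lying in a chart. On each piece, \eqref{chart} shows that the increments of $\lambda$ and $T_\mu$ have a nonnegative inner product. Each increment of $T_\mu$ is a positive multiple of the overall increment $\Delta T_\mu$. Adding over the pieces gives
\[
0\le\Delta\lambda^\top\Delta T_\mu=\sum_x\mu(x)\,(x^\top\Delta\lambda)\,\Delta w(x).
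\]
The map $\lambda$ does not depend on $\mu$, and $\mu>0$ is arbitrary. Hence $(x^\top\Delta\lambda)\Delta w(x)\ge0$ for every $x$ and every pair of members.

Suppose that exactly one of these two factors were zero. Within a chart, we can move one member so that $w(x)$ and $x^\top\lambda$ both increase slightly, or both decrease slightly. One of these moves would make the product negative. So \eqref{chart} holds on all of $\cW$.

\medskip\noindent\emph{Step 3: the entropy.} The set $J_x$ is an open interval. By \eqref{chart}, the formula $g\{x,w(x)\}=x^\top\lambda(w)$ defines a strictly increasing function on $J_x$. It is continuous because its range is an interval. Let $G(x,\cdot)$ be an antiderivative. Then $\cW\subset\cE(G)$.

Conversely, if $v\in\cE(G)$, then (C3) gives a $w\in\cW$ with $T_1(w)=T_1(v)$, and \eqref{mono} gives $v=w$. Finally, any other entropy for $\cW$ defines a chart on all of $\cW$. Uniqueness follows from \eqref{aff} and connectedness. \qed

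\subsection*{Proof of Corollary \ref{c1}}

Assume (a). The relabelings $\sigma$ form a finite group that acts transitively on $\cX$ and preserves the space of linear functions of $x$. By invariance, the intervals $J_x$ of Theorem~\ref{t2} are all equal to one interval $J$. For $w\in\cW$ we have $w\circ\sigma^{-1}\in\cW$, so $x\mapsto g\{\sigma x,w(x)\}$ is linear. Averaging over $\sigma$ gives a continuous, strictly increasing $g(\omega)$, free of $x$, such that $g\{w(x)\}$ is linear for every $w\in\cW$.

Apply (C3) to a constant $v\in I$. Some member has average value $v$, so $J=I$. As in Step 3 above, $\cW=\cE(G)$.

Suppose that $g(a+)$ is finite, and extend $g$ to $a$. For small $\epsilon>0$, define $\tilde w$ by $g\{\tilde w(x)\}=g(a)+\epsilon\sum_{i\ge1}e_i^\top x$. Then $\tilde w(e_0)=a$, and its other values lie in $I$. Add to $\tilde w$ a small multiple of the coefficients of a circuit through $e_0$, with the sign that raises $\tilde w(e_0)$. This gives $v\in I^{\cX}$ with $T_1(v)=T_1(\tilde w)$. By (C3) and \eqref{mono}, $\tilde w\in\cW$, which is impossible. A finite endpoint $b$ is treated in the same way.

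Assume (b). Invariance is clear, and (C1) and (C2) were noted in Section 2. For (C3), extend $G$ to the finite endpoints by its limits, and minimize $\sum\mu(x)G\{w(x)\}$ over the functions with values in the closure of $I$ and $T_\mu(w)=T_\mu(v)$. This set is compact because of the intercept. The minimizer takes no endpoint value, since otherwise the derivative toward $v$ would be $-\infty$. The Lagrange condition then places it in $\cE(G)$. \qed

\subsection*{Proof of Theorem \ref{t3}}

Let $\mu(x,y)$ be the number of units of type $(x,y)$ in the fixed population, divided by $v(x)$. By (C3), some $w\in\cW$ satisfies $\sum\mu(x,y)\{v(x)-w(x)\}x=0$. Lemma~\ref{twin} gives populations $U_m'$ such that the law of the data under $(U_m',w)$ and the actual law are mutually contiguous. Let $Y'$ be the total of $y$ in $U_m'$.

Under $(U_m',w)$, the ratio of the population count to the sample count in cell $x$ converges in probability to $w(x)\in I$. These ratios satisfy the calibration equation. By (C3), with probability tending to one, so does a member of $\cW$, and this member gives the GEC weights. The proof of Proposition~\ref{p1} then shows that $\widehat Y_{\rm GEC}-Y'=O_p(N^{1/2})$. Also $\widehat Y-Y'=o_p(N)$ by consistency. Thus $\widehat Y-\widehat Y_{\rm GEC}=o_p(N)$ under $(U'_m,w)$. This statement and the existence of the weights concern only the data, so contiguity transfers them to the actual law. \qed

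\subsection*{Proof of Theorem \ref{t4}}

In this proof, $a,b,c,d$ denote members of $\cW$, and $e_0=(1,0,\dots,0)^\top$.

\medskip\noindent\emph{Step 1: pairs and triples.} Suppose that $a$ and $b$ cross. By (C1), the open sets $\{a>b\}$ and $\{a<b\}$ have disjoint convex hulls, so a hyperplane separates them. It is unique because the union of the two sets is dense, by (D1). By continuity, $a=b$ on it. Let $\ell_{ab}$ be the unit vector that defines this hyperplane and satisfies
\begin{equation}\label{dir}
\{a(x)-b(x)\}\,x^\top\ell_{ab}\ge0\qquad\text{for all }x .
\end{equation}
If distinct $a$ and $b$ do not cross, call them \emph{ordered}, and take $\ell_{ab}=\pm e_0$ so that \eqref{dir} holds.

For distinct $a,b,c$, no linear functional is positive on all of $\ell_{ab},\ell_{bc},\ell_{ca}$. Otherwise $a\ge b\ge c\ge a$, or the reverse, would hold on an open subset of $\cX$, contrary to (D1). By Gordan's theorem,
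\begin{equation}\label{tri}
\alpha\ell_{ab}+\beta\ell_{bc}+\gamma\ell_{ca}=0
\end{equation}
with nonnegative coefficients that are not all zero. If two of the pairs cross on the same hyperplane, the third pair agrees on it, and by (D1) also crosses there. So each triple has one of three types.
\begin{itemize}
\item \emph{Flat}: the three vectors are parallel.
\item \emph{Proper}: no two are parallel, and then $\alpha,\beta,\gamma>0$.
\item \emph{Stacked}: one pair crosses, and the third member lies above both or below both.
\end{itemize}

Assume from now on that (b) fails. Then the vectors $\ell_{ab}$ span at least three dimensions. In particular, the crossing hyperplanes are not all parallel.

\medskip\noindent\emph{Step 2: no triple is stacked.} Suppose that $a$ crosses $b$ and $c$ on nonparallel hyperplanes. Then the triple is proper. Reading \eqref{tri} modulo $e_0$ shows that $b$ and $c$ cross on a hyperplane parallel to neither. Call such a triple \emph{transversal}. By (D2), one exists.

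Let $\mathcal T$ be the family of transversal triples that can be reached from a fixed one through transversal triples sharing a pair. Suppose that $\{a,b,c\}\in\mathcal T$ and that a fourth member $d$ crosses $a$. The hyperplane of $(a,d)$ is not parallel to both those of $(a,b)$ and $(a,c)$. Hence $\{a,b,d\}$ or $\{a,c,d\}$ is in $\mathcal T$. By (D2), every crossing pair, and so every member, lies in a triple of $\mathcal T$.

Now let $\{a,b,c\}\in\mathcal T$, and let $d\notin\{a,b\}$ lie above $a$ and $b$. We cannot have $d\le c$, since $c$ crosses $a$. If $d$ crossed $c$, the triples $\{d,a,c\}$ and $\{d,b,c\}$ would be proper. By \eqref{tri} modulo $e_0$, the hyperplane of $(d,c)$ would be parallel to those of both $(a,c)$ and $(b,c)$, which is impossible. So $d$ differs from $c$ and lies above it.

It follows that a member lying above both ends of a crossing pair differs from every member of every triple in $\mathcal T$. This is absurd, since it belongs to such a triple. The same argument applies to a member lying below both ends.

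\medskip\noindent\emph{Step 3: construction of the index.} Fix $o\in\cW$, and write $\ell_a=\ell_{ao}$. Every triple is flat or proper, so $\ell_{ab}\in\spn(\ell_a,\ell_b)$. Hence the $\ell_a$ span at least three dimensions. If $\ell_a$ and $\ell_b$ are not parallel, \eqref{tri} gives a unique $r_{ab}>0$ such that $\ell_{ab}$ is a positive multiple of $r_{ab}\ell_a-\ell_b$. Clearly $r_{ba}=1/r_{ab}$.

If $\ell_a,\ell_b,\ell_c$ are linearly independent, the dependence \eqref{tri} forces $r_{ab}r_{bc}r_{ca}=1$. If they are coplanar but pairwise nonparallel, choose $\ell_d$ outside their plane. Then $r_{ab}=r_{ad}r_{db}$, and similarly for the other two pairs, so the same identity holds.

The graph joining $a$ and $b$ when $\ell_a$ and $\ell_b$ are not parallel is complete multipartite, with at least three parts. A chordless cycle in it is a triangle or a four-cycle in two parts. The latter splits into triangles through a vertex in a third part. Hence the product of the $r$'s around every cycle is 1, and $r_{ab}=s_a/s_b$ for some positive numbers $s_a$.

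Put $\lambda_a=s_a\ell_a$ and $\lambda_o=0$. We claim that $\lambda_a-\lambda_b$ is always a positive multiple of $\ell_{ab}$. Only the case of parallel $\ell_a$ and $\ell_b$ remains. Then $\{o,a,b\}$ is flat, so $\ell_{ab}$ is parallel to $\ell_a$. Choose $\ell_c$ not parallel to $\ell_a$. The triple $\{a,b,c\}$ is proper, so
\[
\alpha\ell_{ab}+\beta(\lambda_b-\lambda_c)+\gamma(\lambda_c-\lambda_a)=0
\]
with positive coefficients. Reducing modulo $\ell_a$ gives $\beta=\gamma$, and the claim follows.

By \eqref{dir}, and because $a=b$ where $x^\top\ell_{ab}=0$, the inequality $x^\top\lambda_a\ge x^\top\lambda_b$ implies $a(x)\ge b(x)$. So $F(x,x^\top\lambda_a)=a(x)$ is well defined and nondecreasing, which is (a). \qed

\begin{thebibliography}{99}\small
\bibitem{bd} Balinski, M. L. and Demange, G. (1989). An axiomatic approach to proportionality between matrices. \emph{Math. Oper. Res.}, 14:700--719.
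\bibitem{cyz} Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B}, 78:673--700.
\bibitem{cs} Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Ann. Statist.}, 19:2032--2066.
\bibitem{de} Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences, 1959}, pages 16--26. Stanford University Press.
\bibitem{ds} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382.
\bibitem{gs} Gilboa, I. and Schmeidler, D. (2003). Inductive inference: an axiomatic approach. \emph{Econometrica}, 71:1--26.
\bibitem{gd} Goodman, J. E. (1980). Proof of a conjecture of Burr, Gr\"unbaum, and Sloane. \emph{Discrete Math.}, 32:27--35.
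\bibitem{go} Gorman, W. M. (1968). The structure of utility functions. \emph{Rev. Econ. Stud.}, 35:367--390.
\bibitem{ha} Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20:25--46.
\bibitem{im} Ingleton, A. W. and Main, R. A. (1975). Non-algebraic matroids exist. \emph{Bull. London Math. Soc.}, 7:144--146.
\bibitem{kh} Kim, J. K. and Haziza, D. (2014). Doubly robust inference with missing data in survey sampling. \emph{Statist. Sinica}, 24:375--394.
\bibitem{ko} Kott, P. S. (2006). Using calibration weighting to adjust for nonresponse and coverage errors. \emph{Survey Methodology}, 32:133--142.
\bibitem{kkq} Kwon, Y., Kim, J. K., and Qiu, Y. (2024). Generalized entropy calibration for analyzing voluntary survey data. arXiv:2412.12405.
\bibitem{lk} Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.
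\bibitem{ma} Maksa, G. (2005). Quasisums and generalized associativity. \emph{Aequationes Math.}, 69:6--27.
\bibitem{mu} M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., and Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Found. Comput. Math.}, 16:69--97.
\bibitem{pp} Pereira, J. V. and Perrone, C. (2010). Germs of integrable forms and varieties of minimal degree. \emph{Bull. Sci. Math.}, 134:1--11.
\bibitem{ri} Ringel, G. (1956). Teilungen der Ebene durch Geraden oder topologische Geraden. \emph{Math. Z.}, 64:79--102.
\bibitem{ssh} Sheng, Y., Sun, Y., and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.
\bibitem{ta} Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika}, 107:137--158.
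\bibitem{wz} Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107:93--105.
\bibitem{zp} Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{J. Causal Inference}, 5(1).
\end{thebibliography}

\end{document}
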